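\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}

\begin{document}
\title{Continuous error bounds and a topological RCPLD for disjunctive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} A local error bound allows each point to be replaced by a feasible one, at a distance proportional to its residual. We ask when the replacement can be made continuously for a smooth system involving a finite union of convex polyhedra. Neither the relaxed constant positive linear dependence condition (RCPLD) for disjunctive systems nor its piecewise version is enough. We introduce the topological RCPLD, a constant rank condition involving a larger set of multipliers. It is necessary and sufficient for a continuous error bound whose constant is stable under right-hand side perturbations. Under this condition the feasible set is locally homotopy equivalent to its linearized cone, through maps tangent to the identity, and multipliers exist at mountain pass points. We give the condition explicitly for equilibrium, vanishing and switching constraints, where its multipliers are those of C-, T- and W-stationarity, respectively.

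\section{Introduction}
We study the solution set $\F$ of the disjunctive system
\begin{equation}\label{sys}
\Phi(x)\in\Gamma,
\end{equation}
where $\Phi:\R^d\to\R^p$ is continuously differentiable and $\Gamma$ is a finite union of convex polyhedra. Products of such sets are of the same kind, so (\ref{sys}) covers smooth systems
\begin{equation}\label{ortho}
g(x)\le 0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in\Omega,\quad i=1,\dots,l.
\end{equation}
Mathematical programs with equilibrium, vanishing and switching constraints (MPECs, MPVCs and MPSCs) correspond to the following choices of $\Omega$:
\begin{gather*}
\Omega_E=(\R_+\times\{0\})\cup(\{0\}\times\R_+),\qquad
\Omega_V=(\R_-\times\R_+)\cup(\R\times\{0\}),\\
\Omega_S=(\R\times\{0\})\cup(\{0\}\times\R).
\end{gather*}

For ordinary equations and inequalities, the RCPLD of Andreani et al.\ \cite{ahss1} yields the local error bound $d_\F(x)\le\kappa\, d_\Gamma(\Phi(x))$. Weaker rank conditions appear in \cite{ahss2,ars}, and parametric versions in \cite{mm}. Xu and Ye \cite{xy} extended RCPLD to disjunctive systems. They obtained the error bound from the piecewise RCPLD, which imposes RCPLD on each convex piece of $\Gamma$ \cite[Theorem 4.2]{xy}. Other sufficient conditions are given in \cite{bch}.

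The piecewise argument repairs an infeasible point $x$ by selecting the piece nearest to $\Phi(x)$ and then moving $x$ into the corresponding part of $\F$. The repaired point jumps when the selected piece changes. We ask whether such jumps can be avoided: when is there a \emph{continuous} map $r$ with
\[
r(x)\in\F,\qquad \|r(x)-x\|\le\kappa\, d_\Gamma(\Phi(x))\,?
\]
Continuity is needed whenever a whole path or deformation has to be made feasible. To see that it is a real restriction, consider
\begin{equation}\label{pinch}
0\le x_1\perp x_2\ge0,\qquad x_3^2\le x_1+x_2\le 1 .
\end{equation}
Both pieces satisfy the Mangasarian--Fromovitz constraint qualification (MFCQ) everywhere, so both RCPLD and the piecewise RCPLD hold. However, the pieces touch only at the origin, while their linearizations share a line, and no map $r$ exists near the origin. Moreover, $x_3$ has two strict minimizers on this compact connected set and no other stationary point, even in the weak sense (Example \ref{exE}).

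Our approach is to enlarge the set of multipliers tested by RCPLD. A vector $\eta$ is a regular normal if the tangent directions $v$ with $\langle\eta,v\rangle>0$ form the empty set. We admit $\eta$ whenever these directions form a set that is \emph{not contractible}. Testing criticality in this way is an idea from polyhedral and stratified Morse theory \cite{ban,gm}. Its homological form is the microsupport of Kashiwara and Schapira \cite{ks}, from which Vichery \cite{vic} built a subdifferential.

Several related results are known. Sets with a neighborhood retraction satisfying $\|r(x)-x\|\le\kappa\, d_\F(x)$ are the $\mathcal L$-retracts of Ben-El-Mechaiekh and Kryszewski \cite{bk}. Dontchev \cite{don} constructed continuous selections under metric regularity when the solution sets are locally convex. Topologically relevant stationarity concepts were identified for MPECs, MPVCs and MPSCs in \cite{jrs1,dss,sh1}, in each case under a linear independence constraint qualification (LICQ); see also \cite{sh2}. Jongen, R\"uckmann and Shikhman \cite{jrs2} proved that the MPEC feasible set is a stable Lipschitz manifold under a strong Mangasarian--Fromovitz condition. We know of no earlier treatment of the question above under rank assumptions.

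Our contributions are the following.
\begin{itemize}
\item For an arbitrary disjunctive set we define the topological RCPLD (TRCPLD). It depends neither on a decomposition of $\Gamma$ nor on generators of normal cones. It holds if and only if the system and its right-hand side perturbations have continuous error bounds with a common constant (Theorems \ref{suff} and \ref{nec}).
\item Under TRCPLD, $\F$ has the local homotopy type of its linearized cone (Theorem \ref{linz}), and multipliers exist at all critical points in the sense of the weak slope (Theorem \ref{crit}). This gives a mountain pass theorem without LICQ.
\item We compute TRCPLD for MPECs, MPVCs and MPSCs (Theorem \ref{expl}). The piecewise RCPLD implies it in none of the three classes. It does follow if RCPLD is also imposed on the intersections of the pieces (Proposition \ref{inter}).
\end{itemize}

Section 2 develops the polyhedral topology that we need. Section 3 introduces TRCPLD, and Section 4 proves the characterization and its consequences. Section 5 treats system (\ref{ortho}), and Section 6 concludes.

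All norms are Euclidean, $\B_\delta(x)$ is a closed ball, and $d_C$ is the distance to $C$. The Jacobian of $\Phi$ is $\nabla\Phi$, and $\rge A$ is the range of a matrix $A$. We write $X\simeq Y$ for homotopy equivalence. The empty set is not contractible.

\section{Preliminaries}
A \emph{disjunctive cone} is a nonempty finite union of convex polyhedral cones. For such a cone $T$, let $\lin T:=\{v:T+\R v=T\}$, let $T_y$ be its tangent cone at $y\in T$, and put $\mathcal T(T):=\{T_y:y\in T\}$. This family is finite. Since $T$ coincides with $y+T_y$ near $y$,
\begin{equation}\label{basic}
\mathcal T(T_y)\subseteq\mathcal T(T),\qquad \lin T+\R y\subseteq\lin T_y .
\end{equation}
Let $T_\Gamma(\bar y)$ be the tangent cone to $\Gamma$ at $\bar y$. We call the members of $\mathcal T(T_\Gamma(\bar y))$ the \emph{local cones} of $\Gamma$ at $\bar y$. They are exactly the cones $T_\Gamma(y)$ with $y\in\Gamma$ in any sufficiently small neighborhood of $\bar y$.

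\begin{defn}[Continuous error bound]\label{ceb}
System (\ref{sys}) has a \emph{continuous error bound} with constant $\kappa>0$ at $\bar x\in\F$ if there are a neighborhood $U$ of $\bar x$ and a continuous map $r:U\to\F$ such that
\[
\|r(x)-x\|\le\kappa\, d_\Gamma(\Phi(x))\qquad\forall x\in U.
\]
The bound is \emph{stable} if there are $\kappa,\delta>0$ such that, for every $b\in\B_\delta(0)$, the system $\Phi(x)+b\in\Gamma$ has a continuous error bound with constant $\kappa$ at each of its solutions in $\B_\delta(\bar x)$.
\end{defn}
The neighborhoods may depend on $b$ and on the solution. For $y\in\Gamma$ and small $w$ we have $d_\Gamma(y+w)=d_{T_\Gamma(y)}(w)$. Writing $b=y-\Phi(x')$, we see that a stable continuous error bound is equivalent to the following property.
\begin{itemize}
\item[(S)] There is $\kappa>0$ such that, for all $x'$ near $\bar x$ and all local cones $T$ of $\Gamma$ at $\Phi(\bar x)$, the system $\Phi(x)-\Phi(x')\in T$ has a continuous error bound with constant $\kappa$ at $x'$.
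\end{itemize}

\begin{defn}[Topological polar]
For a disjunctive cone $T\subseteq\R^p$, put
\[
T^+(\eta):=\{v\in T:\langle\eta,v\rangle>0\},\qquad
T^\sharp:=\{\eta\in\R^p: T^+(\eta)\mbox{ is not contractible}\}.
\]
Let $T^\sharp_{\rm int}$ be the interior of $T^\sharp$ relative to $(\lin T)^\perp$. The \emph{topological normal cone} $\mathcal N^\sharp_\Gamma(\bar y)$ is the union of the sets $T^\sharp$ over the local cones $T$ of $\Gamma$ at $\bar y$.
\end{defn}
We have $T^\sharp\subseteq(\lin T)^\perp$. Indeed, if $\eta$ does not vanish on $\lin T$, then $T^+(\eta)$ is homeomorphic to the contractible set $(T\cap\eta^\perp)\times(0,\infty)$. The set $T^\sharp$ contains the ordinary polar of $T$, so $\mathcal N^\sharp_\Gamma$ contains the limiting normal cone $\mathcal N_\Gamma$. If $T$ is convex, then $T^\sharp$ is its polar and $T^\sharp_{\rm int}$ is the relative interior of the polar.

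We identify a finite partially ordered set (poset) with the simplicial complex of its chains. We use the following standard facts; see \cite[Lemma 10.1 and Theorem 10.5]{bj} and \cite{hat}.
\begin{itemize}
\item (Carrier lemma.) Assign to each simplex $\Delta$ of a complex a contractible subset $C(\Delta)$ of a space, monotonically in $\Delta$. Any two maps sending each $\Delta$ into $C(\Delta)$ are homotopic.
\item (Quillen's lemma.) If $Q$ is a subposet of $P$ and $\{\tau\in Q:\tau\ge\sigma\}$ is contractible for every $\sigma\in P$, then $Q\simeq P$.
\item (Whitehead's theorem.) A nonempty space with the homotopy type of a simplicial complex is contractible if every map of a sphere into it is null-homotopic.
\end{itemize}

Given a disjunctive cone $T$, choose unit vectors $a_1,\dots,a_N$ such that each convex piece of $T$ is described by some of the inequalities $\pm\langle a_j,y\rangle\le0$. A \emph{cell} is a nonempty set of the form $\{y:\operatorname{sign}\langle a_j,y\rangle=s_j\ \forall j\}$. Cells are relatively open convex cones, and $T$ and all $T_y$ are unions of cells. We write $\sigma\le\tau$ if $\sigma\subseteq\cl\tau$; the closure of $\tau$ is the union of these cells $\sigma$. For a convex set $K$, define
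\[
P(K):=\{\sigma\subseteq T:\sigma\cap K\ne\emptyset\},\qquad
\bar P(K):=\{\sigma\subseteq T:\cl\sigma\cap K\ne\emptyset\}.
\]
These posets coincide if $K$ is open. Part (i) of the next lemma is a form of the nerve theorem.

\begin{lemma}\label{nerve}
Let $T$ be a disjunctive cone and let $O\subseteq K$ be convex sets.
\begin{itemize}
\item[\rm(i)] $T\cap K\simeq P(K)\simeq\bar P(K)$.
\item[\rm(ii)] If $y\in T$ lies in the cell $\sigma$, then for every $\eta$,
\[
T_y^+(\eta)\simeq\{\tau\subseteq T:\ \tau\ge\sigma,\ \langle\eta,z-y\rangle>0\mbox{ for some }z\in\tau\}.
\]
\item[\rm(iii)] If $\{\tau\in P(O):\tau\ge\sigma\}$ is contractible for every cell $\sigma\subseteq T$ meeting $K\setminus O$, then $T\cap O\simeq T\cap K$.
\end{itemize}
\end{lemma}
\Proof (i) Let $P$ be either poset. For $\sigma\in P$, put $X_\sigma:=\cl\sigma\cap K$ and $Y_\sigma:=\{\tau\in P:\tau\le\sigma\}$. The sets $X_\sigma$ are nonempty and convex, and they form a finite closed cover of $T\cap K$. The complex $Y_\sigma$ is a cone, hence an absolute retract.

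Send each vertex $\sigma$ to a point of $X_\sigma$ and extend affinely over simplices. This gives $\varphi:P\to T\cap K$ with $\varphi(Y_\sigma)\subseteq X_\sigma$. Next construct $\psi:T\cap K\to P$ with $\psi(X_\sigma)\subseteq Y_\sigma$, by induction on $\dim\sigma$. At each step, $\psi$ is already defined on the closed subset $X_\sigma\setminus\sigma=\bigcup_{\tau\in P,\,\tau<\sigma}X_\tau$ of $X_\sigma$ and takes values in $Y_\sigma$, so it extends to $X_\sigma$.

The map $\varphi\circ\psi$ preserves each $X_\sigma$, so it is linearly homotopic to the identity. Both $\psi\circ\varphi$ and the identity send a simplex with largest vertex $\sigma$ into $Y_\sigma$, so they are homotopic by the carrier lemma.

(ii) The cells of $T_y$ determined by the vectors $a_j\perp y$ are the sets
\[
\{v:y+tv\in\tau\mbox{ for all small }t>0\},\qquad \tau\subseteq T,\ \tau\ge\sigma,
\]
and they are ordered as the cells $\tau$ are. Each consists of the positive multiples of the vectors $z-y$, $z\in\tau$. Apply (i) to $T_y$ and the convex set $\{v:\langle\eta,v\rangle>0\}$.

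(iii) If $\sigma\in P(O)$, then $\{\tau\in P(O):\tau\ge\sigma\}$ has a least element and is contractible. Every other $\sigma\in P(K)$ meets $K\setminus O$. Apply Quillen's lemma and (i). \BOX

The next lemma is an elementary homotopical counterpart of the involutivity of microsupports \cite{ks}.

\begin{lemma}\label{interior}
If $\eta\in T^\sharp$, then $\eta\in(T')^\sharp_{\rm int}$ for some $T'\in\mathcal T(T)$.
\end{lemma}
\Proof Among the cones $T'\in\mathcal T(T)$ with $\eta\in(T')^\sharp$, take one with $\dim\lin T'$ maximal. By (\ref{basic}) we may assume that it is $T$. Then $T_y^+(\eta)$ is contractible for every $y\in T\setminus\lin T$.

Fix finitely many generators for each closed cell. Let $\zeta\in(\lin T)^\perp$ be so close to $\eta$ that it has the sign of $\eta$ on every generator on which $\eta$ is nonzero. Put
\[
O:=\{y:\langle\zeta,y\rangle>0,\ \langle\eta,y\rangle>0\},\qquad
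K:=\{y:\langle\zeta,y\rangle>0,\ \langle\eta,y\rangle\ge0\}.
\]
A generator on which $\eta$ is positive lies in $O$, and one on which $\zeta$ is positive lies in $K$. Hence
\[
P(O)=P(\{y:\langle\eta,y\rangle>0\}),\qquad \bar P(K)=\bar P(\{y:\langle\zeta,y\rangle>0\}).
\]
Let $y\in T\cap(K\setminus O)$ lie in the cell $\sigma$. Then $\langle\eta,y\rangle=0$, and $y\notin\lin T$ because $\langle\zeta,y\rangle>0$. By Lemma \ref{nerve}(ii), $\{\tau\in P(O):\tau\ge\sigma\}\simeq T_y^+(\eta)$, which is contractible. Lemma \ref{nerve} now gives
\[
T^+(\eta)\simeq T\cap O\simeq T\cap K\simeq T^+(\zeta).
\]
Thus $\zeta\in T^\sharp$. \BOX

\begin{lemma}\label{morse}
Let $T\subseteq\R^p$ be a disjunctive cone, $S$ a matrix with $p$ columns and $b\in\R^p$. Put $O_t:=\{y:\|S(y-b)\|<t\}$. Call $t>0$ \emph{critical} if there is $y\in T$ with
\begin{equation}\label{critval}
\|S(y-b)\|=t,\qquad \zeta:=S^\top S(b-y)\in T_y^\sharp .
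\end{equation}
\begin{itemize}
\item[\rm(i)] $T\cap O_t\simeq T\cap(b+\ker S)$ for small $t>0$, and $T\cap O_t$ is contractible for large $t$.
\item[\rm(ii)] If $0<t_1<t_2$ and $[t_1,t_2)$ contains no critical value, then $T\cap O_{t_1}\simeq T\cap O_{t_2}$.
\item[\rm(iii)] If (\ref{critval}) holds, then $\langle\zeta,y\rangle=0$, $t^2=\langle\zeta,b\rangle$, and $\zeta\in(T')^\sharp_{\rm int}\cap(\ker S)^\perp$ for some $T'\in\mathcal T(T_y)$.
\end{itemize}
\end{lemma}
\Proof The minimum $m_\sigma$ of $\|S(\cdot-b)\|$ on $\cl\sigma$ is attained, since $S(\cl\sigma)$ is polyhedral. With $K_t:=\{y:\|S(y-b)\|\le t\}$, we have
\[
\bar P(O_t)=\{\sigma:m_\sigma<t\},\qquad \bar P(K_t)=\{\sigma:m_\sigma\le t\}.
\]
Thus $\bar P(O_t)$ equals $\bar P(K_0)$ for small $t>0$ and $\bar P(\R^p)$ for large $t$. Since $T$ is contractible, Lemma \ref{nerve}(i) proves (i).

As $t$ increases, $\bar P(O_t)$ changes finitely many times, each time from $\bar P(O_t)$ to $\bar P(K_t)$. For (ii) it therefore suffices to prove $T\cap O_t\simeq T\cap K_t$ when $t>0$ is not critical. Let $y\in T\cap(K_t\setminus O_t)$ lie in the cell $\sigma$, and put $\zeta:=S^\top S(b-y)$. Then
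\[
\|S(z-b)\|^2=t^2-2\langle\zeta,z-y\rangle+\|S(z-y)\|^2 .
\]
If $z\in\tau\ge\sigma$, the segment $(y,z]$ lies in $\tau$. So $\tau$ meets $O_t$ if and only if $\langle\zeta,z-y\rangle>0$ for some $z\in\tau$. Since $T_y^+(\zeta)$ is contractible, Lemma \ref{nerve}(ii) and (iii) apply.

In (iii), $y\in\lin T_y$ gives $\langle\zeta,y\rangle=0$, and hence $t^2=\langle\zeta,b-y\rangle=\langle\zeta,b\rangle$. The last assertion follows from Lemma \ref{interior} and $\zeta\in\rge S^\top$. \BOX

\begin{lemma}\label{prod}
For disjunctive cones $T_1,\dots,T_q$ we have $(\prod_iT_i)^\sharp\subseteq\prod_iT_i^\sharp$. Equality holds if each $T_i$ is convex or is a subset of $\R^2$. The same statements hold for the sets $T^\sharp_{\rm int}$.
\end{lemma}
\Proof Consider two factors. Let $P_i$ be the poset of cells of $T_i$, and let $Q_i$ consist of the cells on which $\eta_i$ is somewhere positive. As cells are cones, $(\eta_1,\eta_2)$ is somewhere positive on $\sigma_1\times\sigma_2$ exactly when $\sigma_1\in Q_1$ or $\sigma_2\in Q_2$. Each $Q_i$ is upward closed, so the resulting complex is the union of $Q_1\times P_2$ and $P_1\times Q_2$ along $Q_1\times Q_2$. Since the $P_i$ are contractible, this union is homotopy equivalent to the join $Q_1*Q_2$, where $\emptyset*Q=Q$. By induction,
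\[
\Big(\prod_iT_i\Big)^+(\eta)\simeq T_1^+(\eta_1)*\dots*T_q^+(\eta_q).
\]
A join with a contractible factor is contractible, which proves the inclusion.

If $T_i$ is convex or planar, then $T_i^+(\eta_i)$ has finitely many components, say $n_i\ge0$, and each is convex. So $\eta_i\in T_i^\sharp$ means $n_i\ne1$. If this holds for every $i$, the join has reduced Euler characteristic $\pm\prod_i(n_i-1)\neq0$ and is not contractible. Finally, $\lin\prod_iT_i=\prod_i\lin T_i$, so we may pass to interiors. \BOX

\section{Topological RCPLD for disjunctive systems}

\begin{defn}[TRCPLD]\label{trcpld}
Let $\bar x\in\F$. A local cone $T$ of $\Gamma$ at $\Phi(\bar x)$ is \emph{essential} if
\[
\nabla\Phi(\bar x)^\top\eta=0\quad\mbox{for some }\eta\in T^\sharp_{\rm int},
\]
where $\eta=0$ is allowed. The \emph{topological RCPLD} holds at $\bar x$ if, for every essential $T$, the subspace $\rge\nabla\Phi(x)+\lin T$ has the same dimension for all $x$ near $\bar x$.
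\end{defn}
Equivalently, $\nabla\Phi(x)^\top$ has constant rank on $(\lin T)^\perp$ for each of the finitely many essential cones. The next proposition explains the name. Recall that the system $g\le0$, $h=0$ satisfies RCPLD at $\bar x$ if two conditions hold. First, $\nabla h$ has constant rank near $\bar x$; let $J$ index a basis of the gradients $\nabla h_j(\bar x)$. Second, for each subset $I$ of the active set $\bar I_g$, if $\{\nabla g_i\}_{i\in I}\cup\{\nabla h_j\}_{j\in J}$ has a nontrivial linear relation at $\bar x$ with nonnegative coefficients on $I$, then this family is linearly dependent near $\bar x$.

\begin{proposition}\label{nlp}
For a smooth system $g\le0$, $h=0$, both RCPLD and TRCPLD at $\bar x$ are equivalent to the following condition. Whenever $I\subseteq\bar I_g$, possibly empty, and
\[
\sum_{i\in I}\lambda_i^g\nabla g_i(\bar x)+\nabla h(\bar x)^\top\lambda^h=0\quad\mbox{with all }\lambda^g_i>0,
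\]
the family $\{\nabla g_i\}_{i\in I}\cup\{\nabla h_j\}_j$ has constant rank near $\bar x$.
\end{proposition}
\Proof The local cones are products of copies of $\R_-$, $\R$ and $\{0\}$, so the condition restates Definition \ref{trcpld}. It implies RCPLD: take $I=\emptyset$, and then take for $I$ the support of $\lambda^g$ in a given relation.

Conversely, RCPLD is inherited by the subsystem $g_i\le0$ $(i\in I)$, $h=0$. By \cite{ahss2}, RCPLD implies the constant rank of the subspace component. This means constant rank of the family formed by all $\nabla h_j$ and those active $\nabla g_i$ for which $-\nabla g_i(\bar x)$ lies in the polar of the linearized cone. For our subsystem, every $i\in I$ has this property. \BOX

The piecewise RCPLD imposes no condition on the intersections of the pieces. Adding one is enough to obtain TRCPLD.

\begin{proposition}\label{inter}
Let $\Gamma=\bigcup_rC_r$, with each $C_r$ given by linear equations and inequalities. Suppose that for every nonempty family of pieces containing $\Phi(\bar x)$, the system obtained by imposing all their constraints on $\Phi(x)$ satisfies RCPLD at $\bar x$. Then TRCPLD holds at $\bar x$.
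\end{proposition}
\Proof Let $T=T_\Gamma(y)$ be essential, with multiplier $\eta$ and with $y$ close to $\Phi(\bar x)$. Put $V:=\lin T$. Adding a small generic vector of $V$ to $y$ leaves $T$ unchanged. We may thus assume that every defining hyperplane through $y$ contains $y+V$. Let $C$ be the intersection of the pieces containing $y$. Then $\mathcal N_C(y)\subseteq V^\perp$. Moreover, $\Phi(\bar x)\in C$, and the constraints active at $y$ are active at $\Phi(\bar x)$.

If $\zeta\notin\mathcal N_C(y)$, some $v\in T_C(y)$ has $\langle\zeta,v\rangle>0$. This $v$ lies in every convex piece of $T$, so $T^+(\zeta)$ is star-shaped about $v$. Hence $T^\sharp\subseteq\mathcal N_C(y)$, and $\eta$ is interior to $\mathcal N_C(y)$ relative to $V^\perp$. The normals of the constraints of $C$ active at $y$ therefore span $V^\perp$, and $\eta$ is a combination of them with positive coefficients on all active inequalities. By Proposition \ref{nlp}, $\nabla\Phi(x)^\top$ has constant rank on $V^\perp$. \BOX

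\section{TRCPLD as a necessary and sufficient condition for the stable continuous error bound}
Throughout this section, $\bar x\in\F$, $A:=\nabla\Phi(\bar x)$ and $L:=\rge A$. We write $\mathcal V$ for the finite family of subspaces $\lin T$ with $T$ essential. Sufficiency rests on two lemmas. The first is the only place where the rank assumption is used.

\begin{lemma}\label{close}
Let TRCPLD hold at $\bar x$ and let $\omega\in(0,1]$. There is a ball $U=\B_\delta(\bar x)$ such that, for every $x'\in U$, the map $\Psi:=\Phi-\Phi(x')$ satisfies
\begin{align}
\|\Psi(z)-\Psi(x)-A(z-x)\|&\le\omega\|z-x\|&&\forall x,z\in U,\label{ca}\\
d_{L+V}(\Psi(x))&\le\omega\, d_V(\Psi(x))&&\forall x\in U,\ V\in\mathcal V.\label{cb}
\end{align}
\end{lemma}
\Proof Continuity of $\nabla\Phi$ gives (\ref{ca}). Fix $V\in\mathcal V$, and let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $(L+V)\cap V^\perp$ and $(L+V)^\perp$. The map $(\Pi_1+\Pi_2)\Phi$ has constant rank $\dim\rge\Pi_1$ near $\bar x$, and $\Pi_1\Phi$ is a submersion into $\rge\Pi_1$ there. By the rank theorem, $\Pi_2\Phi=\theta\circ\Pi_1\Phi$ near $\bar x$ for some $C^1$ map $\theta$. Since $\Pi_2A=0$, the derivative of $\theta$ vanishes at $\Pi_1\Phi(\bar x)$. So $\theta$ is $\omega$-Lipschitz near that point, and for small $\delta$ we obtain $\|\Pi_2\Psi(x)\|\le\omega\|\Pi_1\Psi(x)\|$. This implies (\ref{cb}). \BOX

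The second lemma concerns the sets of approximate solutions
\[
\E(x;s,e):=\{(z,y)\in\B_s(x)\times T:\ \|\Psi(z)-y\|\le e\}.
\]
It shows that each can be contracted inside a controlled enlargement.

\begin{lemma}\label{key}
There is $\mu\ge1$, depending only on $A$ and the local cones, with the following property. Let $T$ be a local cone, and let $\Psi$ satisfy (\ref{ca}) and (\ref{cb}) on $U$ with $\omega\in(0,1]$. Suppose that $s>0$, $0\le e\le s$, $d_T(\Psi(x))\le s$ and $\B_{\mu s}(x)\subseteq U$. Then there is a contractible set $Z$ such that
\[
\E(x;s,e)\subseteq Z\subseteq\E(x;\mu s,e+\mu\omega s).
\]
\end{lemma}
\Proof It suffices to find $\mu$ for one $T$. Let $a_1,\dots,a_N$ define its cells. Choose $c_1\ge1$ such that, for all $w$ and all index sets $J$, the distance from $w$ to $\{a_j:j\in J\}^\perp$ is at most $c_1\max_{j\in J}|\langle a_j,w\rangle|$. By Hoffman's bound \cite{hof}, there is $c_2\ge1$ such that, for every cell $\sigma$ and every $b'$, a solvable system $Au+b'\in\cl\sigma$ has a solution with $\|u\|\le c_2\|b'\|$. Set
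\[
c_3:=c_2(2c_1+2),\qquad M:=\|A\|c_3+3c_1+2,\qquad\mu:=(c_1+c_3+1)M^N .
\]

Step 1: we find a scale at which $T$ is a cone with vertex near $w:=\Psi(x)$. One of the $N+1$ intervals $(M^is,M^{i+1}s]$, $0\le i\le N$, contains none of the numbers $|\langle a_j,w\rangle|$. Call it $(R,MR]$ and put $J:=\{j:|\langle a_j,w\rangle|\le R\}$. Let $v$ be the projection of $w$ onto $\{a_j:j\in J\}^\perp$, and put $b:=w-v$. Then $\|b\|\le c_1R$.

For $j\notin J$, the form $\langle a_j,\cdot\rangle$ has no zero on $B:=\B_{(M-c_1)R}(v)$. So for each $z\in B$, the segment $(v,z]$ lies in one cell. The ball $B$ meets $T$, because $d_T(v)\le(c_1+1)R$. Hence
\begin{equation}\label{conic}
v\in T,\qquad T\cap B=(v+T_v)\cap B .
\end{equation}

Step 2: we apply Lemma \ref{morse} to $T_v$ and $b$, with $S$ the orthogonal projector onto $L^\perp$. Let $t$ be critical, with vector $\zeta$; then $\|\zeta\|=t$. By Lemma \ref{morse}(iii) and (\ref{basic}), there is $V\in\mathcal V$ with $\zeta\perp L+V$ and $v\in\lin T_v\subseteq V$. Using (\ref{cb}),
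\[
t^2=\langle\zeta,b\rangle=\langle\zeta,w\rangle\le t\,d_{L+V}(w)\le t\omega\, d_V(w)\le t\omega\|b\| .
\]
Thus no critical value exceeds $c_1\omega R$. Put $e':=e+(c_1+1)\omega R$, so that $e'\le(c_1+2)R$. By Lemma \ref{morse}(i) and (ii), $T_v\cap O_{e'}$ is contractible, where $O_{e'}=\{y:d_L(y-b)<e'\}$.

Step 3: we pass to a bounded set. Consider the convex set
\[
D:=\{(u,y):\|u\|\le c_3R,\ \|Au+b-y\|<e'\}.
\]
If $\R^d\times\cl\sigma$ meets $D$, then $\cl\sigma$ meets $O_{e'}$. Conversely, if $\cl\sigma$ meets $O_{e'}$, then $Au+b+\xi\in\cl\sigma$ is solvable for some $\|\xi\|<e'$. It has a solution with $\|u\|\le c_2(\|b\|+e')\le c_3R$, so $\R^d\times\cl\sigma$ meets $D$. By Lemma \ref{nerve}(i), $(\R^d\times T_v)\cap D\simeq T_v\cap O_{e'}$.

Let $Z$ be the translate of this contractible set by $(x,v)$. Every $(u,y)\in D$ satisfies $\|y\|\le(\|A\|c_3+2c_1+2)R=(M-c_1)R$. So (\ref{conic}) gives
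\[
Z=\{(z,y)\in\B_{c_3R}(x)\times T:\ \|\Psi(x)+A(z-x)-y\|<e'\}.
\]
Both inclusions now follow from (\ref{ca}) and $s\le R\le M^Ns$. \BOX

The next proof combines extension over skeleta, as in Michael's finite-dimensional selection theory \cite{mic}, with a Lyusternik--Graves iteration.

\begin{thm}\label{suff}
If TRCPLD holds at $\bar x$, then (\ref{sys}) has a stable continuous error bound at $\bar x$.
\end{thm}
\Proof With $\mu$ from Lemma \ref{key}, define
\[
\mu_0:=\mu,\qquad \mu_k:=(\mu+1)(\mu_{k-1}+1),\qquad\omega:=1/(4\mu_d).
\]
Take $U=\B_\delta(\bar x)$ from Lemma \ref{close}. Fix $x'\in\B_{\delta/2}(\bar x)$ and a local cone $T$. Put $\Psi:=\Phi-\Phi(x')$ and $\rho(x):=d_T(\Psi(x))$. We verify (S) with $\kappa=4\mu_d$.

Step 1: we construct a continuous map that halves $\rho$. As $\rho(x')=0$, there is an open ball $W$ centered at $x'$ such that $U$ contains all points within distance $\mu_d\sup_W\rho$ of $W$. Choose a locally finite triangulation of the open set $W_+:=\{x\in W:\rho(x)>0\}$ so fine that every simplex $\Delta$ satisfies
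\[
\operatorname{diam}\Delta\le\rho_\Delta\le2\min_\Delta\rho,\qquad\mbox{where }\rho_\Delta:=\max_\Delta\rho .
\]
By induction on $k$, we define a continuous map $\Theta$ on the $k$-skeleton such that, for every $k$-simplex $\Delta$,
\begin{equation}\label{skel}
\Theta(\Delta)\subseteq\E(x;\mu_k\rho_\Delta,\omega\mu_k\rho_\Delta)\qquad\forall x\in\Delta .
\end{equation}
At a vertex $x$, apply Lemma \ref{key} with $s=\rho(x)$ and $e=0$, and take any point of the nonempty set $Z$. For a $k$-simplex with $k\ge1$, fix $x_\Delta\in\Delta$ and set
\[
s:=(\mu_{k-1}+1)\rho_\Delta,\qquad e:=\omega\mu_{k-1}\rho_\Delta .
\]
By induction, $\Theta(\partial\Delta)\subseteq\E(x_\Delta;s,e)$. Hence $\Theta$ extends to $\Delta$ with values in the contractible set $Z$ of Lemma \ref{key}. Since $\mu s+\operatorname{diam}\Delta\le\mu_k\rho_\Delta$ and $e+\mu\omega s\le\omega\mu_k\rho_\Delta$, (\ref{skel}) holds.

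Let $q(x)$ be the first component of $\Theta(x)$ for $x\in W_+$, and let $q(x):=x$ on $W\setminus W_+$. Then
\begin{equation}\label{halve}
\|q(x)-x\|\le2\mu_d\,\rho(x),\qquad\rho(q(x))\le\tfrac12\rho(x)\qquad\forall x\in W.
\end{equation}
The first inequality shows that $q$ is also continuous at the points of $W\setminus W_+$.

Step 2: we iterate. By (\ref{halve}), the quantity $\|x-x'\|+4\mu_d\rho(x)$ does not increase under $q$. The points at which it is smaller than the radius of $W$ therefore form a $q$-invariant neighborhood of $x'$. There $\|q^{n+1}(x)-q^n(x)\|\le2^{1-n}\mu_d\,\rho(x)$. So the iterates converge uniformly to a continuous map $r$ with $\rho(r(x))=0$ and $\|r(x)-x\|\le4\mu_d\,\rho(x)$. \BOX

\begin{thm}\label{nec}
If (\ref{sys}) has a stable continuous error bound at $\bar x$, then TRCPLD holds at $\bar x$.
\end{thm}
\Proof Suppose that (S) holds and TRCPLD fails. Among the essential cones violating Definition \ref{trcpld}, choose $T$ with $V:=\lin T$ of maximal dimension. Since rank is lower semicontinuous, there are points $x^k\to\bar x$ with $\dim(\rge\nabla\Phi(x^k)+V)>\dim(L+V)$. Hence there are unit vectors
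\[
b^k=\nabla\Phi(x^k)u^k+v^k\in(L+V)^\perp,\qquad u^k\in\R^d,\ v^k\in V .
\]
We may assume that $b^k\to b$. The set $T^\sharp_{\rm int}\cap L^\perp$ is nonempty and open in $(L+V)^\perp$, so it contains some $\eta$ with $\langle\eta,b\rangle\ne0$. Changing the signs of $u^k$ and $v^k$ if necessary, we assume that $\alpha:=\langle\eta,b\rangle>0$.

Let $T'$ be essential with $\dim\lin T'>\dim V$. By maximality, the subspaces $\rge\nabla\Phi(x^k)+\lin T'$ eventually have the dimension of $L+\lin T'$, and so they converge to it. Consequently,
\begin{equation}\label{bin}
b\in L+\lin T'\quad\mbox{for every essential $T'$ with }\lin T'\supsetneq V .
\end{equation}
We shall show that $T^+(\eta)$ is contractible, contradicting $\eta\in T^\sharp$.

Step 1: $T\cap(b+L)$ is contractible. Put $X:=\{u:Au+b\in T\}$. The affine set $\{(u,y):y=Au+b\}$ meets $\R^d\times\cl\sigma$ exactly when $b+L$ meets $\cl\sigma$. By Lemma \ref{nerve}(i), $X$ and $T\cap(b+L)$ have the homotopy type of the same finite complex.

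Let $r_k$ be the map given by (S) for $x^k$ and $T$. For $t_k>0$, define
\begin{align*}
F_k(u)&:=t_k^{-1}\big[\Phi(x^k+t_k(u^k+u))-\Phi(x^k)\big]+v^k,\\
\theta_k(u)&:=t_k^{-1}\big[r_k(x^k+t_k(u^k+u))-x^k\big]-u^k .
\end{align*}
Choose $t_k$ so small that, on $\B_k(0)$, the map $\theta_k$ is defined and $\|F_k(u)-\nabla\Phi(x^k)u-b^k\|\le1/k$. Then $F_k(u)\to Au+b$ uniformly on bounded sets. Since $T$ is a cone and $T+V=T$,
\[
F_k(\theta_k(u))\in T,\qquad\|\theta_k(u)-u\|\le\kappa\, d_T(F_k(u)).
\]
So $\theta_k$ converges to the identity uniformly on bounded subsets of $X$. Also, for every bounded sequence $z^k$, the sequence $\theta_k(z^k)$ is bounded and all its cluster points lie in $X$. In particular $X\ne\emptyset$.

As a finite union of polyhedra, $X$ is a retract of an open neighborhood $\widetilde X$. Let $\gamma$ map a sphere into $X$, and extend it to a map $\bar\gamma$ of the closed disc into $\R^d$. For large $k$, the map $\theta_k\circ\bar\gamma$ takes values in $\widetilde X$, and so does the linear homotopy between $\gamma$ and $\theta_k\circ\gamma$. Thus $\gamma$ is null-homotopic in $\widetilde X$, and hence in $X$. Whitehead's theorem completes the step.

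Step 2: we enlarge this set without changing its homotopy type. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and define
\[
Sy:=\big(\alpha^{-1/2}\langle\eta,y\rangle,\ \Pi(y-\alpha^{-1}\langle\eta,y\rangle b)\big).
\]
Since $\eta\perp L$, we have $\ker S=L$ and $S^\top Sb=\eta$. Let $t>0$, $y$ and $\zeta$ satisfy (\ref{critval}). If $y\notin V$, then Lemma \ref{morse}(iii) and (\ref{basic}) give an essential cone $T'$ with $\lin T'\supsetneq V$ and $\zeta\perp L+\lin T'$. By (\ref{bin}), $t^2=\langle\zeta,b\rangle=0$, which is impossible. So $y\in V$, and
\[
\|Sy\|^2=\langle\eta,y\rangle-\langle\zeta,y\rangle=0 .
\]
Hence $t_0:=\|Sb\|$ is the only possible critical value. By Step 1 and Lemma \ref{morse}(i) and (ii), the set
\[
T\cap O_{t_0}=\{y\in T:\|Sy\|^2<2\langle\eta,y\rangle\}
\]
is contractible.

Step 3: we dilate. The sets $n(T\cap O_{t_0})=\{y\in T:\|Sy\|^2<2n\langle\eta,y\rangle\}$, $n=1,2,\dots$, are contractible and form an increasing open cover of $T^+(\eta)$. Every map of a sphere into $T^+(\eta)$ has its image in one of them. By Lemma \ref{nerve}(i) and Whitehead's theorem, $T^+(\eta)$ is contractible. \BOX

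Stability cannot be omitted from Theorem \ref{nec}. The system $x_1=0$, $x_1x_2=0$ has the continuous error bound $r(x)=(0,x_2)$, although its Jacobian does not have constant rank near the origin.

We turn to consequences. Let $\mathcal L:=\{u:Au\in T_\Gamma(\Phi(\bar x))\}$ be the linearized cone.

\begin{thm}\label{linz}
Let $\bar x=0$ and suppose that (\ref{sys}) has a continuous error bound at $0$, as is the case under TRCPLD. Then $\F$ is locally contractible at $0$. There are continuous maps $\varphi:\mathcal L\to\F$ and $\psi:\F\to\mathcal L$, defined near $0$, with
\[
\varphi(u)=u+o(\|u\|),\qquad\psi(x)=x+o(\|x\|).
\]
Near $0$, the maps $\varphi\circ\psi$ and $\psi\circ\varphi$ are homotopic to the identity, in $\F$ and $\mathcal L$ respectively, through maps that move each point $x$ by $o(\|x\|)$ uniformly. In particular, $H_*(\F,\F\setminus\{0\})\cong H_*(\mathcal L,\mathcal L\setminus\{0\})$.
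\end{thm}
\Proof Let $r$ be as in Definition \ref{ceb}. The homotopy $r(tx)$, $0\le t\le1$, proves local contractibility. The linear system defining $\mathcal L$ satisfies TRCPLD, so Theorem \ref{suff} provides a corresponding map $r_0$ for it. Put $\varphi:=r|_{\mathcal L}$ and $\psi:=r_0|_\F$. The residuals of the two systems at $x$ differ by $o(\|x\|)$, which gives the expansions.

For $x\in\F$, the point $z_t:=(1-t)x+t\varphi(\psi(x))$ is within $o(\|x\|)$ of $x$, so its residual is $o(\|x\|)$. Thus $r(z_t)$ is the first homotopy, and the second is obtained in the same way from $r_0$. Near $0$, these maps and homotopies send nonzero points to nonzero points. The last assertion follows by excision. \BOX

Let $f:\R^d\to\R$ be continuously differentiable. We call $\bar x\in\F$ \emph{topologically stationary} if
\[
0\in\nabla f(\bar x)+\nabla\Phi(\bar x)^\top\mathcal N^\sharp_\Gamma(\Phi(\bar x)).
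\]
Following Degiovanni and Marzocchi \cite{dm}, $f|_\F$ has \emph{positive weak slope} at $\bar x$ if there are $\varepsilon,\delta>0$ and a continuous map $D:(\F\cap\B_\delta(\bar x))\times[0,\delta]\to\F$ with
\[
\|D(x,t)-x\|\le t,\qquad f(D(x,t))\le f(x)-\varepsilon t .
\]
Otherwise $\bar x$ is a \emph{critical point} of $f|_\F$.

\begin{thm}\label{crit}
If TRCPLD holds at a critical point $\bar x$ of $f|_\F$, then $\bar x$ is topologically stationary.
\end{thm}
\Proof Suppose that $\bar x$ is not topologically stationary. Introduce a scalar variable $c$, and consider at $(\bar x,0)$ the system
\[
\big(f(x)-f(\bar x)-c^2,\ \Phi(x)\big)\in\R_-\times\Gamma .
\]
Its local cones are $\R_-\times T$ and $\R\times T$, where $T$ is a local cone of $\Gamma$. If $\R_-\times T$ were essential, Lemma \ref{prod} would give $\lambda>0$ and $\eta\in T^\sharp$ with $\lambda\nabla f(\bar x)+A^\top\eta=0$, which is excluded. If $\R\times T$ is essential, then so is $T$, and the relevant dimension $1+\dim(\rge\nabla\Phi(x)+\lin T)$ is constant. So the new system satisfies TRCPLD.

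Let $\kappa$ be its constant from Theorem \ref{suff}, and fix a small $c_0>0$ with $6\kappa c_0\le1$. Let $r$ be the map at the solution $(\bar x,c_0)$ for the perturbation $(c_0^2,0)$. For $x\in\F$ near $\bar x$ and small $t\ge0$, put
\[
c:=\big(c_0^2+f(x)-f(\bar x)-t\big)^{1/2},\qquad (D(x,t),c'):=r(x,c).
\]
The residual of the perturbed system at $(x,c)$ is $t$. Hence $D(x,t)\in\F$, $\|D(x,t)-x\|\le\kappa t$ and $|c'-c|\le\kappa t$. For $(x,t)$ close to $(\bar x,0)$ we also have $|c'+c|\le3c_0$, so
\[
f(D(x,t))\le f(\bar x)+c'^2-c_0^2=f(x)-t+(c'^2-c^2)\le f(x)-t/2 .
\]
Rescaling $t$ shows that the weak slope is positive. \BOX

\begin{corollary}\label{mp}
Let $\F$ be compact and connected, with TRCPLD holding at each of its points. If $f$ has two strict local minimizers on $\F$, then it has a topologically stationary point at which its value exceeds its values at both minimizers.
\end{corollary}
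\Proof By Theorem \ref{linz}, $\F$ is locally path connected, hence path connected. Let $m$ be the infimum, over feasible paths joining the minimizers, of the maximum of $f$ along the path. Each path crosses a small sphere around each minimizer, so by compactness $m$ exceeds both minimal values. The mountain pass theorem for continuous functions \cite{cdm,dm} states that on a compact metric space such a value $m$ is attained at a critical point. Apply Theorem \ref{crit}. \BOX

\section{Applications to ortho-disjunctive systems}
Consider (\ref{ortho}) with $\Omega\in\{\Omega_E,\Omega_V,\Omega_S\}$. A pair with $(G_i(\bar x),H_i(\bar x))\ne(0,0)$ locally imposes only ordinary constraints, which we count among $g$ and $h$. We thus assume that $G(\bar x)=H(\bar x)=0$.

As in Lemma \ref{prod}, $\eta\in\Omega^\sharp$ if and only if the number of components of $\Omega^+(\eta)$ differs from one. All local cones other than $\Omega$ itself are convex. Counting components gives
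\[
\begin{array}{c|c|c}
\Omega&\Omega^\sharp_{\rm int}&\mathcal N^\sharp_\Omega(0)\\ \hline
\Omega_E&\eta_1\eta_2>0&\eta_1\eta_2\ge0\\
\Omega_V&\eta_1>0,\ \eta_2>0&\eta_1\ge0,\ \eta_1\eta_2\ge0\\
\Omega_S&\eta_1\eta_2\ne0&\R^2
\end{array}
\]
So topological stationarity is C-stationarity for MPECs, T-stationarity for MPVCs and W-stationarity for MPSCs. These are the concepts singled out under LICQ in \cite{jrs1,dss,sh1}.

\begin{thm}\label{expl}
TRCPLD holds for (\ref{ortho}) at $\bar x$ if and only if the following is true. Suppose that $I\subseteq\bar I_g$, $I_G,I_H\subseteq\{1,\dots,l\}$ and
\begin{equation}\label{abn}
\sum_{i\in I}\lambda_i^g\nabla g_i(\bar x)+\nabla h(\bar x)^\top\lambda^h+\sum_{i\in I_G}\lambda^G_i\nabla G_i(\bar x)+\sum_{i\in I_H}\lambda_i^H\nabla H_i(\bar x)=0,
\end{equation}
where $\lambda_i^g>0$ on $I$ and each pair obeys the table below. Then
\[
\{\nabla g_i\}_{i\in I}\cup\{\nabla h_j\}_j\cup\{\nabla G_i\}_{i\in I_G}\cup\{\nabla H_i\}_{i\in I_H}
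\]
has constant rank near $\bar x$.
\[
\begin{array}{c|c|c|c|c}
&i\in I_G\cap I_H&i\in I_G\setminus I_H&i\in I_H\setminus I_G&i\notin I_G\cup I_H\\ \hline
\Omega_E&\lambda_i^G\lambda_i^H>0&\lambda_i^G\in\R&\lambda_i^H\in\R&\mbox{excluded}\\
\Omega_V&\lambda_i^G>0,\ \lambda_i^H>0&\lambda_i^G>0&\lambda_i^H\in\R&\mbox{allowed}\\
\Omega_S&\lambda_i^G\lambda_i^H\ne0&\lambda_i^G\in\R&\lambda_i^H\in\R&\mbox{excluded}
\end{array}
\]
\end{thm}
\Proof Each local cone $T$ is a product of local cones of the factors. The space $(\lin T)^\perp$ is a coordinate subspace, given by the coordinates of $h$ and by index sets $I,I_G,I_H$. By Lemma \ref{prod}, $T^\sharp_{\rm int}$ can be computed factor by factor. The first column of the table comes from $\Omega$ itself. The remaining local cones are the two axes for $\Omega_E$ and $\Omega_S$. For $\Omega_V$ they are $\R_-\times\R$, $\R\times\{0\}$, $\R\times\R_+$ and $\R^2$. The relative interiors of their polars give the other columns. \BOX

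This yields a sufficient condition in the format of \cite[Definition 5.1]{xy}, with $\mathcal N^\sharp_\Omega$ in place of $\mathcal N_\Omega$.

\begin{corollary}\label{format}
Let $\nabla h$ have constant rank near $\bar x$, with a basis at $\bar x$ indexed by $J$. Consider the nonzero solutions of (\ref{abn}), extended by zeros, for which $\lambda^g\ge0$, $\lambda^h$ is supported in $J$, and all $(\lambda_i^G,\lambda_i^H)\in\mathcal N^\sharp_\Omega(0)$. Suppose that for each of them, the gradients $\nabla h_j$, $j\in J$, together with the gradients of $g$, $G$ and $H$ having nonzero multipliers, are linearly dependent near $\bar x$. Then TRCPLD holds.
\end{corollary}
\Proof Take index sets and multipliers as in Theorem \ref{expl}. Form an ordinary system from $h=0$, the inequalities $g_i\le0$ $(i\in I)$, and the following further inequalities. For $i\in I_G$, include $\lambda_i^GG_i\le0$ if $\lambda_i^G\ne0$, and both $G_i\le0$ and $-G_i\le0$ otherwise. Do the same for $I_H$.

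This system satisfies RCPLD. Indeed, a subfamily containing two opposite inequalities is dependent everywhere. In any other subfamily, a relation with nonnegative coefficients on the inequalities yields pairs of multipliers in $\mathcal N^\sharp_\Omega(0)$, so the hypothesis applies. By (\ref{abn}), there is a relation with positive coefficients on all the inequalities. Proposition \ref{nlp} gives the required constant rank. \BOX

\subsection{TRCPLD for MPECs}
Here the condition in Corollary \ref{format} is MPEC-RCPLD with the sign restriction of M-stationarity replaced by $\lambda_i^G\lambda_i^H\ge0$. It follows from MPEC-ERCPLD, which places no restriction on these signs, and hence from MPEC-RCRCQ and MPEC-CRCQ; see \cite[Section 5.1]{xy} for these conditions. It also holds when (\ref{abn}) has no nonzero solution with $\lambda^g\ge0$ and all $\lambda_i^G\lambda_i^H\ge0$, which is a Mangasarian--Fromovitz condition of the kind used in \cite{jrs2}. Each of these assumptions therefore gives the conclusions of Section 4.

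\begin{example}\label{exE}\rm
Consider (\ref{pinch}). Each piece is a convex system with a Slater point, so it satisfies MFCQ everywhere. Thus MPEC-RCPLD and the piecewise RCPLD hold on all of $\F$.

For small $t>0$, take the polygonal path from $(t^2,0,t)$ through $(0,0,t)$ to $(0,t^2,t)$. Its residual is at most $t^2$, and its endpoints are feasible points of different pieces. A map $r$ as in Definition \ref{ceb} fixes the endpoints. Since the pieces meet only at the origin, $r$ must send some point of the path there. This forces $t\le\kappa t^2$, so there is no continuous error bound at the origin, even for the unperturbed system.

Now let $f(x)=x_3$, and let $\lambda,\lambda'\ge0$ be the multipliers of $x_3^2\le x_1+x_2$ and $x_1+x_2\le1$. At a weakly stationary point, $1+2\lambda x_3=0$. So $\lambda>0$, $x_3<0$ and $x_1+x_2=x_3^2$. Stationarity in the positive one of $x_1,x_2$ gives $\lambda'=\lambda$, and hence $x_1+x_2=1$. The only weakly stationary points are therefore the strict minimizers $(1,0,-1)$ and $(0,1,-1)$. Corollary \ref{mp} is thus false with RCPLD or the piecewise RCPLD in place of TRCPLD.
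\end{example}

Conversely, TRCPLD does not imply MPEC-RCPLD. Take $x\in\R$, $G_1=x^2$ and $H_1=G_2=H_2=x$. Every family in Theorem \ref{expl} contains $\nabla G_2$ or $\nabla H_2$ and has rank one. However, $\nabla G_1$ vanishes only at the origin, so MPEC-RCPLD fails there.

\subsection{TRCPLD for MPVCs and MPSCs}
For these two classes, even the constant rank condition of \cite[Definition 5.3]{xy} is insufficient. Limiting normals to $\Omega_V$ and $\Omega_S$ satisfy $\eta_1\eta_2=0$, so that condition never tests $\nabla G_i$ and $\nabla H_i$ together.

\begin{example}\rm
Let $G=x_1$, $H=x_2^2-x_1$ and $\bar x=0$. Both gradients are nonzero, so the constant rank condition just mentioned holds for $\Omega_V$ and $\Omega_S$. Every piece satisfies MFCQ, so the piecewise RCPLD holds as well. The feasible sets are
\[
\{x_1\le0\}\cup\{x_1=x_2^2\}\qquad\mbox{and}\qquad\{x_1=0\}\cup\{x_1=x_2^2\}.
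\]
Removing the origin leaves three and four components, respectively. The linearized cones $\{u_1\le0\}$ and $\{u_1=0\}$ are left with one and two. So the local homology groups differ, and by Theorem \ref{linz} neither system has a continuous error bound.
\end{example}

The last example shows that the homotopy equivalence in Theorem \ref{linz} cannot in general be improved to a homeomorphism.

\begin{example}\rm
Let $\Omega=\Omega_V$, $G=x_1$, $H=x_1+x_2^2$ and $\bar x=0$. The two gradients are equal and nonzero at the origin, so TRCPLD holds by Theorem \ref{expl}. The feasible set $\{-x_2^2\le x_1\le0\}$ has interior points arbitrarily close to the origin, whereas the linearized cone is a line.
\end{example}

\section{Conclusions}
A smooth disjunctive system has a stable continuous error bound exactly when it satisfies TRCPLD. For ordinary constraints this is RCPLD. For nonconvex $\Gamma$ it also tests multipliers whose ascent directions form a nonempty, noncontractible set, and these can be missed by both the limiting normal cone and the normal cones of the pieces. We have assumed throughout that the data are continuously differentiable, so the Lipschitz inequality constraints allowed in \cite{xy} are not covered. We also leave open whether the map $r$ can always be chosen Lipschitz continuous.

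\begin{thebibliography}{99}\small
\bibitem{ahss1} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, Math. Program. 135 (2012), 255--273.
\bibitem{ahss2} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, Two new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012), 1109--1135.
\bibitem{ars} R. Andreani, M. da Rosa and L.D. Secchin, A new constant-rank-type condition related to MFCQ and local error bounds, Optimization Online, 2025, revised 2026.
\bibitem{ban} T. Banchoff, Critical points and curvature for embedded polyhedra, J. Differential Geom. 1 (1967), 245--256.
\bibitem{bk} H. Ben-El-Mechaiekh and W. Kryszewski, Equilibria of set-valued maps on nonconvex domains, Trans. Amer. Math. Soc. 349 (1997), 4159--4179.
\bibitem{bch} M. Benko, M. \v Cervinka and T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, Set-Valued Var. Anal. 30 (2022), 143--177.
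\bibitem{bj} A. Bj\"orner, Topological methods, in Handbook of Combinatorics, Elsevier, 1995, 1819--1872.
\bibitem{cdm} J.-N. Corvellec, M. Degiovanni and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. 1 (1993), 151--171.
\bibitem{dm} M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. 167 (1994), 73--100.
\bibitem{don} A.L. Dontchev, A local selection theorem for metrically regular mappings, J. Convex Anal. 11 (2004), 81--94.
\bibitem{dss} D. Dorsch, V. Shikhman and O. Stein, Mathematical programs with vanishing constraints: critical point theory, J. Global Optim. 52 (2012), 591--605.
\bibitem{gm} M. Goresky and R. MacPherson, Stratified Morse Theory, Springer, 1988.
\bibitem{hat} A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.
\bibitem{hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
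\bibitem{jrs1} H.Th. Jongen, J.-J. R\"uckmann and V. Shikhman, MPCC: critical point theory, SIAM J. Optim. 20 (2009), 473--484.
\bibitem{jrs2} H.Th. Jongen, J.-J. R\"uckmann and V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, SIAM J. Optim. 20 (2009), 1171--1184.
\bibitem{ks} M. Kashiwara and P. Schapira, Sheaves on Manifolds, Springer, 1990.
\bibitem{mm} P. Mehlitz and L.I. Minchenko, R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization, arXiv:2005.06768.
\bibitem{mic} E. Michael, Continuous selections II, Ann. of Math. 64 (1956), 562--580.
\bibitem{sh1} V. Shikhman, Topological approach to mathematical programs with switching constraints, arXiv:2012.02438.
\bibitem{sh2} V. Shikhman, Stationarity in nonsmooth optimization between geometrical motivation and topological relevance, arXiv:2409.04222.
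\bibitem{vic} N. Vichery, Homological differential calculus, arXiv:1310.4845.
\bibitem{xy} M. Xu and J.J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive systems, arXiv:2204.09869.
\end{thebibliography}
\end{document}
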